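# Selecting Independent Community Sensors at a Sampling Cost Governed by Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensing service may have many volunteers whose whereabouts follow only a few patterns. The selection guarantee of Krause, Horvitz, Kansal and Zhao does not benefit from this: to choose $k$ of $n$ sensors within $\varepsilon$ of a $1-1/e$ fraction of the optimum, it uses $\tilde O(k^3n/\varepsilon^2)$ samples of a monotone submodular utility with values in $[0,1]$. We show that $\tilde O(r/\varepsilon^2)$ utility evaluations suffice when sensor locations are independent with known distributions, where $r$ is the rank of the matrix of these distributions. The bound does not involve $n$ and is polylogarithmic in $k$. It holds for every matroid constraint, and the selected set is compared with the best adaptive probing policy. For this benchmark the bound is optimal up to logarithmic factors, when the utility may depend on a random demand and $r$ and $k$ are large relative to $1/\varepsilon$.

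## 1. Introduction

A service that polls phones or cars does not know exactly where a reading will come from. It must choose whom to ask from a probabilistic model of their locations. Each Monte Carlo sample used to assess a choice requires evaluating a model of the sensed phenomenon, which can be expensive.

Krause et al. [16] formalized this problem. Their main result (Theorem 3.3) is that, with probability $1-\delta$, greedy selection attains a $1-1/e$ fraction of the value of the best $k$ sensors, less $\varepsilon$, using
$$O\!\left(k^3n\,\varepsilon^{-2}\log\frac{kn}{\delta}\right)$$
samples. Later methods lower the dependence on $k$, but remain at least linear in $n$. For a black-box objective, nearly linear dependence is unavoidable [19].

The sensing objective has more structure than a black box. What we learn about one road segment informs us about every driver who might be on it. We use this to remove $n$ from the number of evaluations. The contributions are:

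- A polynomial-time algorithm for independent sensors with known location distributions that uses $O\big(r\varepsilon^{-2}\log^3\frac{2kr}{\varepsilon\delta}\big)$ evaluations. The rank $r$ is at most the number of sensors and at most the number of locations.
- At the same cost, a guarantee for arbitrary matroids and against adaptive policies. Asadpour and Nazerzadeh [1] first obtained this accuracy, at a cost polynomial in the size of the instance.
- A lower bound of $\Omega(r/\varepsilon^2)$ evaluations for the adaptive benchmark under random demand, for small $\varepsilon$, $r=\Omega(\varepsilon^{-2})$ and $k=\Omega(\varepsilon^{-3})$.

## 2. The Selection Challenge

### 2.1. Formalization

**Availability model.** Let $\mathcal V$ be a finite set of locations and $\mathcal W$ a set of $n$ sensors. When probed, sensor $w$ returns a report $L_w$. The report is location $v$ with known probability $p_w(v)$, and is empty with the remaining probability. Reports are independent. We write $r\ge1$ for the rank of the real matrix $(p_w(v))$.

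**Utility model.** A set of locations $\mathcal A$ has utility $R(\mathcal A)=\mathbb E_\theta R_\theta(\mathcal A)$. The scenario $\theta$, such as the current demand, is independent of the reports. Each $R_\theta:2^{\mathcal V}\to[0,1]$ is nondecreasing and submodular. That is, the gain
$$R_\theta(v\mid\mathcal A)=R_\theta(\mathcal A\cup\{v\})-R_\theta(\mathcal A)$$
is nonnegative and nonincreasing in $\mathcal A$. The value $F(\mathcal B)$ of a set of sensors is the expected utility of the locations they report.

**Model of computation.** An algorithm may draw scenarios and simulate reports. Computing $R_\theta(\mathcal A)$ for a drawn $\theta$ and any $\mathcal A$ counts as one *evaluation*. If $R$ is available in closed form, as in [16], then $\theta$ is constant, and each sample counted in [16] is one evaluation.

Correlated sensors also fit the model, provided we can draw the locations of all sensors jointly. Let $\theta$ be this draw, take $\mathcal V=\mathcal W$ with $p$ the identity matrix, and let $R_\theta(\mathcal B)$ be the utility of the locations of $\mathcal B$ under $\theta$. This preserves $F$, but gives only $r=n$.

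### 2.2. Problem Specification

The permitted sets of sensors form a matroid $\mathcal I$, given by an independence oracle, whose largest sets have size $k\ge1$. The constraint $|\mathcal B|\le k$ is one example.

An *adaptive policy* knows $R$ and $p$. It probes distinct sensors one at a time, sees each report before continuing, and keeps the probed set in $\mathcal I$. Let $\mathrm{OPT}$ be the largest expected utility of such a policy, so that $\mathrm{OPT}\ge\max_{\mathcal B\in\mathcal I}F(\mathcal B)$. We seek a set $\mathcal B\in\mathcal I$, fixed before any probing, with
$$F(\mathcal B)\ \ge\ \beta:=(1-1/e)\,\mathrm{OPT}-\varepsilon. \tag{2.1}$$
The factor $1-1/e$ cannot be increased, even with unlimited computation [1].

## 3. Optimizing over Coverage Intensities

We optimize over the expected numbers of readings at the locations. Let $P$ be the convex hull of the indicator vectors of sets in $\mathcal I$, and let
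$$K=\Big\{\sum_w x_wp_w:\ x\in P\Big\}\subseteq\mathbb R_{\ge0}^{\mathcal V}.$$
This polytope has dimension at most $r$, and each $\mu\in K$ satisfies $\sum_v\mu(v)\le k$. Volumes and densities on $K$ are taken within its affine hull.

Given $\mu\in K$, let readings arrive at each location $v$ as an independent Poisson process of rate $\mu(v)$ on $[0,1]$. Let $\mathcal A_s$ be the set of locations seen by time $s$, and define
$$G(\mu)=\mathbb E\,R(\mathcal A_1),\qquad \omega_v(\mu)=\int_0^1e^{s-1}\,\mathbb E\,R(v\mid\mathcal A_s)\,ds .$$

The basic step credits the utility of a simulated run to a single location.

**Algorithm 3.1 (Pivot).** *Given $\mu$, draw a scenario $\theta$, the arrivals, and a uniform $u\in[0,1]$, independently. If $R_\theta(\emptyset)\le u<R_\theta(\mathcal A_1)$, find by binary search the arrival at which $R_\theta(\mathcal A_s)$ first exceeds $u$. If it has time $s$ and location $v$, return $v$ with probability $e^{s-1}$. In all other cases return $\bot$.*

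These locations drive a search over $K$.

**Algorithm 3.2 (Search).** *Let $\eta=\varepsilon/10$ and $T=\lceil160\,r\varepsilon^{-2}\ln(10/\varepsilon)\rceil$. Start with the linear function $\ell_1=0$. For $t=1,\dots,T$:*

1. *Let $\rho_t$ be the density on $K$ proportional to $e^{\eta\ell_t}$, and let $\bar\mu_t$ be its mean. Choose $\mu_t\in K$ with $\mu_t\ge(1-\eta)\bar\mu_t$ in every coordinate.*
2. *Let $v_t$ be the output of Pivot on $\mu_t$.*
3. *If $v_t=\bot$, set $\ell_{t+1}=\ell_t$. Otherwise set $\ell_{t+1}(\mu)=\ell_t(\mu)+\mu(v_t)/\mu_t(v_t)$.*

**Performance guarantee.** Throughout, $\varepsilon,\delta\in(0,1)$. All proofs are in the appendices. The first two lemmas, which adapt known arguments [1, 5, 9, 25], connect intensities to sensor sets and to adaptive policies.

**Lemma 3.1.** *From $\mu\in K$ one can draw, in polynomial time and without evaluations, a set $\mathcal B\in\mathcal I$ with $\mathbb E F(\mathcal B)\ge G(\mu)$.*

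**Lemma 3.2.** *There is a $\mu^*\in K$ such that, for all $\mu\in K$,*
$$G(\mu)\ge(1-1/e)\,\mathrm{OPT}+\langle\mu-\mu^*,\omega(\mu)\rangle .$$

The vector $\omega(\mu)$ may have far more than $r$ coordinates, so we cannot afford to estimate each one. Pivot samples a coordinate instead.

**Lemma 3.3.** *Pivot returns $v$ with probability $\mu(v)\,\omega_v(\mu)$. If there are $\nu$ arrivals, it makes at most $2+\lceil\log_2(\nu+1)\rceil$ evaluations.*

The ratios $\mu(v_t)/\mu_t(v_t)$ in Search can be very large. Under $\rho_t$, however, each is a nonnegative log-concave variable with mean at most $1/(1-\eta)$. This gives a bound in which only the dimension of $K$ appears. Let $N_t$ be the number of rounds $\tau<t$ with $v_\tau\ne\bot$.

**Lemma 3.4.** *On every execution of Search, for all $t\le T+1$ and $\mu\in K$,*
$$(1-\eta)\,\ell_t(\mu)\le(1+3\eta)N_t+\frac r\eta\ln\frac1\eta .$$

The estimate $\ell_t(\mu^*)$ need not be concentrated. We use instead that the slack in Lemma 3.4 is never negative, and that every poor iterate reduces it in expectation. Write $z_+=\max(z,0)$.

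**Lemma 3.5.** *With probability at least $3/4$,*
$$\frac1T\sum_{t=1}^T\big(G(\mu_t)-\beta\big)_+\ge\frac{\varepsilon}{16}.$$

This excess may come from many iterates slightly above $\beta$ or from a few far above it. We therefore test a few candidates precisely and many candidates coarsely.

**Algorithm 3.3 (Select).** *Let $J=\lceil\log_2(32/\varepsilon)\rceil$ and $\Delta_j=2^j\varepsilon/32$. Run Search independently $M=\lceil\log_2(4/\delta)\rceil$ times. For each run and each level $j=0,\dots,J-1$, draw $2J\cdot2^j$ independent candidates by applying Lemma 3.1 to $\mu_t$ for uniformly random $t$. Let $H$ be the total number of candidates.*

*Estimate the value of each level-$j$ candidate from $\lceil2\Delta_j^{-2}\ln(8H/\delta)\rceil$ independent simulations, and subtract $\Delta_j/2$ to obtain its score. Output a candidate of highest score.*

**Theorem 3.6.** *Consider independent sensors with a known availability matrix of rank $r$, nondecreasing submodular utilities $R_\theta$ with values in $[0,1]$, and a matroid $\mathcal I$ whose largest sets have size $k$. For all $\varepsilon,\delta\in(0,1)$, Algorithm 3.3 can be implemented with the following properties.*

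**Accuracy:** *With probability at least $1-\delta$, its output $\mathcal B\in\mathcal I$ satisfies*
$$F(\mathcal B)\ge(1-1/e)\,\mathrm{OPT}-\varepsilon\ \ge\ (1-1/e)\max_{\mathcal B'\in\mathcal I}F(\mathcal B')-\varepsilon .$$

**Computation Load:** *On every execution, the number of evaluations is*
$$O\!\left(\frac r{\varepsilon^2}\,\log\frac2\varepsilon\,\log\frac2\delta\,\log\frac{2kr}{\varepsilon\delta}\right).$$
*The remaining work is polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$.*

Up to logarithms, the factor $k^3n$ of [16] becomes $r\le\min(n,|\mathcal V|)$. The work outside the evaluations still depends on $n$, since the availability matrix must be read.

**Quotas and costs.** Per-user quotas together with a total limit of $k$ probes define a matroid. Theorem 3.6 thus covers this setting, for which [16] gives the factor $1/2$. For additive costs $c(w)>0$ and a budget $L$, the theorem holds against adaptive policies that respect the budget, provided our set may exceed it by the cost of one sensor. Here $k$ is any bound on $\sum_wx_w$ over fractional solutions (see the end of Appendix A).

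## 4. Case Study: Traffic Monitoring

Both availability models of [16] can have rank well below $n$. As there, we assume that the normalized variance reduction $R$ is submodular, and we take the reports to be independent.

**Spatial obfuscation:** The service addresses a cell and receives a reading from a random road segment in it. With $C$ cells, each of which may be queried up to $k$ times, there are $n=Ck$ possible observations. Queries to one cell have identical rows, so $r\le C$. Coarser cells therefore reduce the bound on evaluations as well as the precision with which drivers are addressed.

**Sparse querying:** Each driver has a distribution over road segments. On the 534-segment network of [16], $r\le534$ however many drivers enroll. If every driver's distribution is a mixture of $d$ commuting patterns, then $r\le d$ however finely the roads are divided. The patterns need not be identified.

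Approximate structure is enough. Suppose we know a model $p'$ of rank $r$ in which each report distribution is within total variation distance $\zeta/k$ of the true one. Coupling the at most $k$ reports shows that the value of every policy differs by at most $\zeta$ between the two models. Running the algorithm on $p'$ then gives (2.1) with $\varepsilon+2\zeta$ in place of $\varepsilon$.

## 5. Limits on Further Savings

In the model of Section 2, the product $r/\varepsilon^2$ cannot be reduced.

**Theorem 5.1.** *Let $\varepsilon\le10^{-3}$, $r\ge200\varepsilon^{-2}$ and $k\ge2\varepsilon^{-3}$. There is an availability matrix of rank at most $r$ with the following property under the constraint $|\mathcal B|\le k$. If an algorithm makes at most $Q$ evaluations and achieves (2.1) with probability at least $2/3$ for every family $(R_\theta)$ as in Section 2, then $Q\ge10^{-7}\,r/\varepsilon^2$.*

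The proof, in Appendix B, starts from the tight adaptivity-gap example of [1]. In each region it hides one type of sensor whose readings are slightly more often useful than those of the other types. The example leaves no slack in the factor $1-1/e$, so the algorithm must find that type in a constant fraction of the regions.

## 6. Discussion

**Scope:** Theorem 5.1 uses both the adaptive benchmark and a random scenario. We do not claim that $\varepsilon^{-2}$ is necessary against the best fixed set, or when $R$ can be evaluated exactly. Our bound has more logarithmic factors than that of [16], and the algorithm relies on log-concave sampling. We have not tested it experimentally.

**Related work:** Stochastic greedy [18] needs $O(n\log(1/\varepsilon))$ exact values of $F$. With the Monte Carlo estimates of [16], this becomes $\tilde O(nk^2/\varepsilon^2)$ samples. More refined treatments of noisy values appear in [7, 21, 22]. With exact values, Ganz Rozenman et al. [10] use $O(n\varepsilon^{-2}\log^2(1/\varepsilon))$ queries for partition matroids, and Terao [23] gives a nearly linear query bound for general matroids. These bounds are all at least linear in $n$. The $\tilde\Omega(n)$ lower bound of Peng and Rubinstein [19] is consistent with Theorem 3.6, because a black-box set function corresponds to $r=n$.

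The closest earlier guarantee is that of Asadpour and Nazerzadeh [1], who achieve (2.1) by continuous greedy in polynomial time. Derivative-free methods for continuous submodular functions have bounds in terms of the ambient dimension, but with higher powers of $1/\varepsilon$ and a dependence on smoothness and diameter [6]. We know of no earlier bound in terms of the rank of the availability matrix.

Several of our tools are borrowed:

- The weight $e^{s-1}$ comes from the non-oblivious potentials of Filmus and Ward [9] and Zhang et al. [25].
- Continuous exponential weights, its volume argument and its implementation by sampling come from universal portfolios [3, 8, 15]. See [13] for playing the mean.
- Ito et al. [14] used log-concavity to control importance-weighted estimates in linear bandits. Wei and Luo [24] obtain related semi-bandit bounds, in terms of the number of coordinates, with a logarithmic barrier.
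- Binary search over prefixes is used in parallel submodular maximization [4].
- Testing at several precisions is Levin's work-investment strategy [11].
- The information argument for Theorem 5.1 follows Auer et al. [2].

## 7. Conclusions

For independent sensors with known location distributions, the number of utility evaluations needed for selection can be bounded by the rank of the availability model, with no dependence on the size of the community. The bound $\tilde O(r/\varepsilon^2)$ covers all matroid constraints and competes with adaptive probing. It is optimal up to logarithms in the setting of Theorem 5.1. The best dependence on $\varepsilon$ at a given rank, when the benchmark is the best fixed set, is left open here.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** The matroid greedy algorithm optimizes linear functions over $P$, and hence over $K$. The ellipsoid method [12] therefore provides, in polynomial time, the affine hull of $K$, a separation oracle for $K$, and an $x\in P$ with $\mu=\sum_wx_wp_w$.

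For fixed reports, the utility is a nondecreasing submodular function of the probed set. The same is therefore true of $F$. Let $\tilde F(x)$ be the expected value of $F$ on a set containing each $w$ independently with probability $x_w$. Randomized pipage rounding [5] produces, without querying $F$, a set $\mathcal B\in\mathcal I$ with $\mathbb EF(\mathcal B)\ge\tilde F(x)$.

It remains to show that $\tilde F(x)\ge G(\mu)$. The set $\mathcal A_1$ is distributed as the set of locations reported when each sensor $w$ is replaced by a $\mathrm{Poisson}(x_w)$ number of independent copies. Fix the contributions of the other sensors, and let $f(j)$ be the expected utility with $j$ copies of $w$. Submodularity gives $f(j)\le f(0)+j\,(f(1)-f(0))$, so
$$\mathbb Ef(\mathrm{Poisson}(x_w))\le(1-x_w)f(0)+x_wf(1).$$
Replacing the Poisson counts by Bernoulli counts, one sensor at a time, proves the claim. ∎

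**Proof of Lemma 3.2.** Fix an optimal policy, and let $y_w$ be the probability that it probes $w$. Then $y\in P$. Put $\mu^*=\sum_wy_wp_w$.

For any fixed $\mathcal A$, the utility collected by the policy is at most $R(\mathcal A)+\sum_{w\text{ probed}}R(L_w\mid\mathcal A)$, where an empty report has gain zero. Whether $w$ is probed is independent of $L_w$. Taking expectations gives
$$\mathrm{OPT}\le R(\mathcal A)+\sum_v\mu^*(v)R(v\mid\mathcal A).$$

Let $\phi(s)=\mathbb ER(\mathcal A_s)$. Then $\phi'(s)=\sum_v\mu(v)\,\mathbb ER(v\mid\mathcal A_s)$. Averaging the last display over $\mathcal A=\mathcal A_s$ yields
$$\phi(s)+\phi'(s)\ge\mathrm{OPT}+\sum_v\big(\mu(v)-\mu^*(v)\big)\,\mathbb ER(v\mid\mathcal A_s).$$
Multiply by $e^{s-1}$ and integrate over $[0,1]$. The left side becomes $\phi(1)-\phi(0)/e\le G(\mu)$, and the right side becomes the claimed bound. ∎

**Proof of Lemma 3.3.** Condition on $\theta$ and the arrivals. The search finds the arrival $(s,v)$ exactly when $u\in[R_\theta(\mathcal A_{s-}),R_\theta(\mathcal A_s))$, an event of probability $R_\theta(v\mid\mathcal A_{s-})$. Arrivals at $v$ occur at rate $\mu(v)$, independently of $\theta$ and of the past. Hence
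$$\Pr[\text{return }v]=\mathbb E\!\!\sum_{\text{arrivals }s\text{ at }v}\!\!e^{s-1}R_\theta(v\mid\mathcal A_{s-})=\mu(v)\int_0^1e^{s-1}\,\mathbb ER(v\mid\mathcal A_s)\,ds .$$
The values of $R_\theta$ on successive prefixes are nondecreasing. Two endpoint evaluations and a binary search therefore suffice. ∎

**Proof of Lemma 3.4.** We first recall a classical comparison with the exponential distribution. Let $X$ be a nonnegative linear function on $K$, with mean $m>0$ under a log-concave density. By Prékopa's theorem that marginals of log-concave functions are log-concave [20], the tail $S(z)=\Pr[X\ge z]$ is log-concave.

Thus $\ln S(z)+z/m$ is concave and vanishes at $0$. It follows that $S(z)-e^{-z/m}$ is nonnegative up to some $z_0$ and nonpositive afterwards. Its integral over $[0,\infty)$ is zero, so its integral against an increasing weight is at most zero. The weights $\eta e^{\eta z}$ and $2z$ give
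$$\mathbb Ee^{\eta X}\le\frac1{1-\eta m}\quad(\text{for }\eta m<1),\qquad\mathbb EX^2\le2m^2. \tag{A.1}$$

Let $Z_t$ be the uniform average of $e^{\eta\ell_t}$ over $K$, so $Z_1=1$. If $v_t=\bot$, then $Z_{t+1}=Z_t$. Otherwise $Z_{t+1}/Z_t=\mathbb E_{\rho_t}e^{\eta X}$ with $X(\mu)=\mu(v_t)/\mu_t(v_t)$. By Step 1, the mean of $X$ is at most $1/(1-\eta)$. Since $\eta\le1/10$, (A.1) gives
$$\frac{Z_{t+1}}{Z_t}\le1+\frac{\eta}{1-2\eta}\le e^{\eta(1+3\eta)}.$$
Therefore $\ln Z_t\le\eta(1+3\eta)N_t$.

Now fix $\mu\in K$. The set $(1-\eta)\mu+\eta K$ lies in $K$ and has relative volume at least $\eta^r$. On this set $\ell_t\ge(1-\eta)\ell_t(\mu)$, because $\ell_t$ is linear and nonnegative on $K$. Hence
$$\ln Z_t\ge\eta(1-\eta)\ell_t(\mu)-r\ln(1/\eta).$$
Combining the two bounds proves the lemma. ∎

**Proof of Lemma 3.5.** Define
$$D_t=\frac r\eta\ln\frac1\eta+(1+3\eta)N_t-(1-\eta)\ell_t(\mu^*),\qquad X_t=\big(G(\mu_t)-\beta\big)_+ .$$
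By Lemma 3.4, $0\le D_t\le D_1+2T$. By the choice of $T$, $D_1\le\varepsilon T/16$.

Condition on the history up to and including the choice of $\mu_t$. Put $a=\langle\mu_t,\omega(\mu_t)\rangle$ and $b=\langle\mu^*,\omega(\mu_t)\rangle$. By Lemma 3.3, the expected increment of $N_t$ is $a$, and so $a\le1$.

The density $\rho_t$ is positive on all of $K$. Hence $\mu^*(v)>0$ implies $\bar\mu_t(v)>0$, and thus $\mu_t(v)>0$. By Lemma 3.3, the expected increment of $\ell_t(\mu^*)$ is therefore exactly $b$. Lemma 3.2 gives $a-b\le G(\mu_t)-\beta-\varepsilon$. Consequently,
$$\mathbb E[D_{t+1}-D_t\mid\text{history}]=(1-\eta)(a-b)+4\eta a\le X_t-(1-\eta)\varepsilon+4\eta\le X_t-\frac\varepsilon2 .$$

Let $I_t$ be the indicator of $X_1+\dots+X_t<\varepsilon T/16$. It is determined by the history above and is nonincreasing in $t$. With $\sigma=\sum_{t\le T}I_t$, we get
$$0\le\mathbb ED_{\sigma+1}=D_1+\mathbb E\sum_{t\le T}I_t(D_{t+1}-D_t)\le\frac{\varepsilon T}{16}+\frac{\varepsilon T}{16}-\frac\varepsilon2\,\mathbb E\sigma .$$
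Thus $\mathbb E\sigma\le T/4$. The conclusion fails only if $\sigma=T$, which has probability at most $1/4$. ∎

**Proof of Theorem 3.6.**

*Accuracy.* We may assume $\beta\ge0$, since otherwise every set satisfies (2.1). Suppose for now that Step 1 of Search always succeeds.

Fix a run satisfying Lemma 3.5. By Lemma 3.1 and the convexity of $z\mapsto z_+$, a candidate $\mathcal B$ from this run has $\mathbb E(F(\mathcal B)-\beta)_+\ge\varepsilon/16$. Since $\Delta_J\ge1$, every $z\le1$ satisfies
$$z_+\le\Delta_0+\sum_{j<J}\Delta_j\mathbf 1[z>\Delta_j].$$
As $\Delta_0=\varepsilon/32$, some level $j$ has
$$\Pr[F(\mathcal B)>\beta+\Delta_j]\ge\frac{\varepsilon}{32J\Delta_j}=\frac1{J2^j}.$$

Call a level-$j$ candidate *good* if its value exceeds $\beta+\Delta_j$. Each run produces a good candidate with probability at least $\frac34(1-e^{-2})>\frac12$. So some run does, except with probability $\delta/4$.

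By Hoeffding's inequality and a union bound, every estimate is within its tolerance $\Delta_j/2$, except with probability $\delta/4$. In that case no score exceeds the corresponding true value, and a good candidate scores above $\beta$. The output then satisfies (2.1).

*Evaluations.* The number $\nu$ of arrivals in a call to Pivot is Poisson with mean at most $k$. Hence $\Pr[\nu>2k+z]\le e^{(e-1)k-2k-z}\le e^{-z}$. We halt and output $\emptyset$ if any call has more than $2k+\ln(4MT/\delta)$ arrivals. This happens with probability at most $\delta/4$.

Each of the at most $MT$ completed calls then costs $O(\log\frac{2kr}{\varepsilon\delta})$ evaluations. Scoring the candidates costs
$$O\Big(M\sum_{j<J}J2^j\Delta_j^{-2}\log\frac H\delta\Big)=O\Big(MJ\varepsilon^{-2}\log\frac2{\varepsilon\delta}\Big).$$
Both totals are within the stated bound.

*Implementing Step 1.* This step uses no evaluations. Let $\mu_t$ be the average of $q$ independent draws from $\rho_t$. It lies in $K$. A coordinate $X$ with mean $m>0$ satisfies $\mathbb Ee^{-\lambda X}\le e^{-\lambda m+\lambda^2m^2}$ for $\lambda\ge0$, by the second part of (A.1). Taking $\lambda=\eta/(2m)$ shows that its average is below $(1-\eta)m$ with probability at most $e^{-q\eta^2/4}$. Thus $q=O(\eta^{-2}\log(|\mathcal V|MT/\delta))$ draws suffice.

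A log-concave density on a convex body given by an oracle can be sampled to total variation error $\zeta$ in time polynomial in the dimension, $\log(1/\zeta)$, and the logarithms of the body's aspect ratio and of the ratio of extreme density values [17]. The proof of Lemma 3.1 supplies the oracle for the rational polytope $K$, and Lemma 3.4 gives $0\le\eta\ell_t=O(T)$ on $K$. So all executions of Step 1 take polynomial time, with total failure probability at most $\delta/4$.

Couple this implementation with an ideal one that uses $\bar\mu_t$ whenever a failure occurs. The accuracy analysis applies to the ideal one, and the four failure probabilities sum to at most $\delta$. ∎

*Additive costs.* Take $P=\{x\in[0,1]^{\mathcal W}:\sum_wc(w)x_w\le L\}$, which contains the vector $y$ of every policy that respects the budget. Only the rounding changes. By submodularity, $\tilde F$ is convex in each direction $e_w/c(w)-e_{w'}/c(w')$. While two coordinates are fractional, make a mean-zero random move in their direction until one becomes integral. This preserves the cost and does not decrease $\mathbb E\tilde F$. Finally, round up the last fractional coordinate, if there is one.

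## Appendix B. Proof of Theorem 5.1

**The instances.** Put
$$g=\lceil\varepsilon^{-2}\rceil,\qquad h=\lfloor r/g\rfloor,\qquad\gamma=100\varepsilon,\qquad a=\frac{g}{(1+\gamma)k}.$$
Then $h\ge100$, $gh\ge r/2$, $\gamma\le0.1$ and $g/k\le\varepsilon$.

There are $g$ regions, each with $h$ sensor types. Each type has $k$ sensors and its own large set of locations. With probability $2a$ a sensor reports a uniformly random location of its type, and otherwise it reports nothing. The rank is $gh\le r$.

In each region $j$, choose a hidden type $i_j$ uniformly and independently. Mark each location *useful* independently, with probability $(1+\gamma)/2$ for hidden types and $1/2$ for the others. The scenario $\theta$ is a uniformly random region. Let $R_\theta(\mathcal A)=1$ if $\mathcal A$ contains a useful location of region $\theta$, and $0$ otherwise. These functions are nondecreasing and submodular.

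Take enough locations per type that, with probability at least $0.99$, every type's useful fraction is within a factor $1\pm\varepsilon$ of its mean. Call such an instance *typical*. In a typical instance, a probe yields a useful location with probability $(1\pm\varepsilon)g/k$ for a hidden type and $(1\pm\varepsilon)a$ for any other type.

**The adaptive value.** On a typical instance, consider the policy that always probes a fresh hidden-type sensor in the first uncovered region. The number of regions it covers stochastically dominates $\min(g,Y)$, where $Y\sim\mathrm{Bin}(k,(1-\varepsilon)g/k)$. Hence
$$\mathrm{OPT}\ge\frac{\mathbb EY-\mathbb E|Y-\mathbb EY|}{g}\ge1-\varepsilon-g^{-1/2}\ge1-2\varepsilon .$$
So (2.1) requires $F(\mathcal B)\ge1-1/e-3\varepsilon$.

**A successful set identifies hidden types.** Suppose $\mathcal B$ has $b_j$ sensors in region $j$, of which a fraction $s_j$ have the hidden type. Set $s_j=0$ if $b_j=0$. Let $\bar s$ be the average of the $s_j$, and put $u_j=(1+5\varepsilon)ab_j$.

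For $0\le z\le2\varepsilon$ we have $1-z\ge e^{-(1+3\varepsilon)z}$. On a typical instance, region $j$ is therefore covered with probability at most
$$1-e^{-u_j(1+\gamma s_j)}\le1-e^{-u_j}+\gamma s_ju_je^{-u_j}\le1-\frac1e+\frac{u_j-1+\gamma s_j}{e}.$$
The last step uses the tangent to $1-e^{-u}$ at $u=1$ and the bound $ue^{-u}\le1/e$. The average of the $u_j$ is at most $(1+5\varepsilon)/(1+\gamma)$, so
$$F(\mathcal B)\le1-\frac1e+\frac1e\Big(\frac{5\varepsilon-\gamma}{1+\gamma}+\gamma\bar s\Big).$$
If $\bar s\le1/2$, this is at most $1-1/e-13\varepsilon$. Success on a typical instance thus forces $\bar s>1/2$, and so $\mathbb E\bar s\ge\frac12\cdot\frac23\cdot0.99>0.3$.

Let $\hat\imath_j$ be the type of a uniformly random sensor of $\mathcal B$ in region $j$, or an arbitrary type if there is none. Then
$$\frac1g\sum_j\Pr[\hat\imath_j=i_j]>0.3. \tag{B.1}$$

**Identification needs many evaluations.** Reveal the marks only as needed. To evaluate $R_j(\mathcal A)$, answer $1$ if $\mathcal A$ contains a location of region $j$ already known to be useful. Otherwise read its unread marks in region $j$, one at a time, until one is useful or none remain.

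Given the hidden types and the past, each new mark is useful with probability at least $1/2$. So at most $2Q$ marks are read in expectation. Put $\tau=20Q/g$. By Markov's inequality, the probability of more than $\tau$ reads in region $j$, averaged over $j$, is at most $0.1$.

Fix $j$ and the hidden types of the other regions. Stop the algorithm if it is about to exceed $\tau$ reads in region $j$. Let $\mathbb P_i$ be the law of its transcript, including all its random choices, when $i_j=i$. Let $\mathbb P_0$ be the law when all marks in region $j$ are fair.

Each read of type $i$ in region $j$ contributes $-\frac12\ln(1-\gamma^2)\le\gamma^2$ to $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_i)$, and other reads contribute nothing. By the chain rule,
$$\sum_{i=1}^h\mathrm{KL}(\mathbb P_0\Vert\mathbb P_i)\le\tau\gamma^2 .$$

Let $E_i$ be the event that the algorithm finishes without being stopped and $\hat\imath_j=i$. These events are disjoint, so the inequalities of Pinsker and Jensen give
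$$\frac1h\sum_i\mathbb P_i(E_i)\le\frac1h+\sqrt{\frac{\tau\gamma^2}{2h}} .$$
Together with (B.1), this yields $0.3<0.1+0.01+\sqrt{\tau\gamma^2/(2h)}$. Hence $\tau>0.07\,h/\gamma^2$, and
$$Q=\frac{g\tau}{20}>\frac{0.0035\,gh}{\gamma^2}\ge10^{-7}\,\frac r{\varepsilon^2}.\qquad∎$$

## References

[1] A. Asadpour and H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 62(8), 2016.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 32(1), 2002.

[3] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

[4] A. Breuer, E. Balkanski, and Y. Singer. The FAST algorithm for submodular maximization. In *ICML*, 2020.

[5] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6), 2011.

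[6] L. Chen, M. Zhang, H. Hassani, and A. Karbasi. Black box submodular maximization: Discrete and continuous settings. In *AISTATS*, 2020.

[7] W. Chen, S. Xing, and V. Crawford. A threshold greedy algorithm for noisy submodular maximization. arXiv:2312.00155, 2023.

[8] T. Cover. Universal portfolios. *Mathematical Finance*, 1(1), 1991.

[9] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 43(2), 2014.

[10] A. Ganz Rozenman, A. Kulik, R. Schwartz, and M. Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

[11] O. Goldreich. On multiple input problems in property testing. In *RANDOM*, 2014.

[12] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[13] D. van der Hoeven, T. van Erven, and W. Kotłowski. The many faces of exponential weights in online learning. In *COLT*, 2018.

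[14] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. In *NeurIPS*, 2020.

[15] A. Kalai and S. Vempala. Efficient algorithms for universal portfolios. *JMLR*, 3, 2002.

[16] A. Krause, E. Horvitz, A. Kansal, and F. Zhao. Toward community sensing. In *IPSN*, 2008.

[17] L. Lovász and S. Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *FOCS*, 2006.

[18] B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. In *AAAI*, 2015.

[19] B. Peng and A. Rubinstein. A near linear query lower bound for submodular maximization. In *ICML*, 2025.

[20] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

[21] A. Singla, S. Tschiatschek, and A. Krause. Noisy submodular maximization via adaptive sampling with applications to crowdsourced image collection summarization. In *AAAI*, 2016.

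[22] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[23] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

[24] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

[25] Q. Zhang, Z. Wan, Z. Deng, Z. Chen, X. Sun, J. Zhang, and Y. Yang. Boosting gradient ascent for continuous DR-submodular maximization. arXiv:2401.08330, 2024.
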